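\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{R_{\mathcal{D}^L}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Unif}{Unif}

\title{How narrow can a transformer be and still recall? Embedding dimension versus context length in latent concept association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In latent concept association, a one-layer transformer must recall one of $V=2^m$ tokens from a context of $L$ random clues. Jiang, Rajendran, Ravikumar and Aragam gave a solution with embedding dimension $V$ and context length of order $V\log^2V$, provided that no clue is pure noise. We determine how many dimensions the task requires. For any fixed noise level, error rate and $a>0$, and for all $L\ge m^a$, the least embedding dimension is $\Theta(1+\log V/\log L)$. The lower bound covers all real weights and all attention patterns, with no restriction on norms or precision. We also construct a transformer of dimension $(1+o(1))\log_2V$ whose error is within $o(1)$ of the Bayes error at every context length. It needs only $\Theta(\log\log V)$ clues, and we find the sharp constant.
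\end{abstract}

\section{Introduction}

How many hints does it take to guess a word? A listener who hears ``trunk'', ``tusk'' and ``savanna'' probably needs no more. A one-layer transformer has a harder job. It must first merge the hints into one $d$-dimensional average, and then read the answer from that average with a linear map. \emph{How small can $d$ be, and can a longer context make up for a smaller $d$?}

Jiang et al.~\cite{JRRA24} introduced \emph{latent concept association} to model this kind of recall. Each of the $V=2^m$ tokens is a vector of $m$ binary concepts. Each clue is either a token close to the answer or, with probability $1-\omega$, a uniformly random token. Their main theorem (Theorem 1, stated formally as Theorem 7) says that a one-layer transformer has error at most $\epsilon$ when $\omega=1$, the embeddings are orthonormal, and
\begin{equation}\label{eq:old}
L>\frac{\max\{100m^2\log(3/\epsilon),\ 80m^2(V-1)\}}{(e^{-1/\beta}-e^{-2/\beta})^2},
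\end{equation}
where $\beta$ is a temperature. Thus both the dimension and the context length are at least the size of the vocabulary. Their experiments succeed with smaller models and with noise, which suggests that much less is needed.

We show that the governing quantity is $d\log L$. Once $L$ is at least a fixed power of $m$, recall is possible when $d\ge2$ and $d\log L$ exceeds a constant multiple of $\log V$, and it is impossible below another constant multiple. The construction is elementary. The main work is the lower bound, because a real coordinate can hold arbitrarily many bits and counting bits therefore proves nothing.

\paragraph{Contributions} We keep the task and the architecture of \cite{JRRA24} and allow every $\omega\in(0,1]$.
\begin{enumerate}
\item We show that every dimension $d\ge2$ suffices, with context length $O(V^{2/(d-1)}\log(d/\epsilon))$ (Section~\ref{sec:upper}). For large $m$, dimension $3$ already needs a shorter context than \eqref{eq:old}.
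\item We prove that every transformer with constant accuracy has $d\log(2dL)=\Omega(\log V)$. This gives the optimal dimension up to a constant factor for all $L\ge m^a$ (Section~\ref{sec:lower}).
\item We show that attention makes dimension $m+\sqrt m$ asymptotically Bayes optimal, and that recall has a sharp threshold at $L=\log m/(\omega\log\cosh\frac1{2\beta})$ (Section~\ref{sec:bayes}).
\end{enumerate}

\section{Literature review}

\paragraph{Latent concept association}
The closest work is \cite{JRRA24}, and we know of no later improvement of its guarantee. Its second construction (Theorem 4) allows non-orthogonal embeddings, but their Gram matrix still has rank at least $V-m-2$. That paper also shows that embeddings whose inner products are affine in Hamming distance have rank at most $m+2$ (Lemma 5), without an error bound for them. It observes in experiments that attention favors relevant tokens. Our constructions build on both observations.

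\paragraph{Associative memory and attention}
The view of transformer weights as associative memories is developed in \cite{BCB23,CDB24,NLB25}. With random embeddings, \cite{BKN26} find a sharp capacity threshold, and \cite{VBSW26} find a tradeoff among training data, dimension and sequence length. Freely chosen embeddings allow much smaller dimensions \cite{CDB24}. In particular, \cite{RYBB26} obtain dimension logarithmic in the number of subjects for relational facts. In these tasks the answer is a function of a few key tokens, whereas here it must be estimated from many unreliable ones. Bayes optimality of one attention layer is known for other problems, including in-context denoising \cite{SBS25} and single-location regression \cite{DMB25}.

\paragraph{Lower bounds on dimension}
Communication and counting arguments bound the product of dimension and precision \cite{SHT23,RYBB26}. Work on retrieval relates dimension to margin \cite{BBKP26}. Bounds at infinite precision have been obtained for compositional tasks through VC dimension \cite{KUJ25}. Our bound concerns average error and assumes neither finite precision nor a margin. Its proof uses barycentric spanners \cite{AK08} and the leave-one-out reasoning of sample compression \cite{LW86}. Lemma~\ref{lem:probe} can be read as a version of reverse hypercontractivity \cite{Bor82,MOS13} for linear spans. See \cite{DH24} for a combinatorial approach to the scalar inequality.

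\section{Problem setup}

\subsection{Latent concept association}\label{sec:setup}

We use the model of \cite{JRRA24} with the full neighborhood, as in their main theorem. Identify the vocabulary with $\cZ=\{-1,1\}^m$ and let $D_H$ be Hamming distance. For $\beta>0$ and $\omega\in(0,1]$, define
\[
\pi_y(z)\propto e^{-D_H(z,y)/\beta}\,\mathbf 1[z\ne y],
\qquad P_y=\omega\pi_y+(1-\omega)\Unif(\cZ).
\]
The answer $y$ is uniform on $\cZ$. Given $y$, the context $x=(z_1,\dots,z_L)$ has independent entries, with $z_l\sim P_y$ for $l<L$ and $z_L\sim\pi_y$. Write $\mathcal D^L$ for the law of $(x,y)$. A token is \emph{informative} if it was drawn from the component $\pi_y$.

Throughout, we use the notation
\[
q=e^{-1/\beta},\quad p=\frac q{1+q},\quad \rho=1-2p,\quad
\eta=(1-p)^m,\quad \lambda=\frac{\rho-\eta}{1-\eta}.
\]
Let $\pi^0_y$ be the law obtained by flipping each bit of $y$ independently with probability $p$. Then
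\begin{equation}\label{eq:relax}
\pi^0_y=(1-\eta)\pi_y+\eta\delta_y,\qquad \E_{z\sim\pi_y}[z]=\lambda y.
\end{equation}
Asymptotic statements take $m\to\infty$ with $\beta$ and $\omega$ fixed, so $\lambda\to\rho>0$. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$.

\subsection{Transformer network architecture}

The parameters are embeddings $W_E(t)\in\R^d$ for $t\in\cZ$, a value matrix $W_V\in\R^{d\times d}$, and key and query matrices $W_K,W_Q\in\R^{d_a\times d}$. With scores $u(z,z')=(W_KW_E(z))^T(W_QW_E(z'))/\sqrt{d_a}$, the logit of token $t$ is
\begin{equation}\label{eq:tf}
f^L_t(x)=W_E(t)^TW_Vh(x),\qquad
h(x)=\frac{\sum_{l=1}^Le^{u(z_l,z_L)}W_E(z_l)}{\sum_{l=1}^Le^{u(z_l,z_L)}}.
\end{equation}
The prediction $\hat y$ is the token with the largest logit, with ties broken by a fixed order. The error is $\err(f^L)=\Prob[\hat y\ne y]$, and the accuracy is one minus the error. The Bayes error $R^*_L$ is the least error of any function of $x$.

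\section{Theoretical analysis}

We first construct narrow transformers, then show that they cannot be much narrower, and finally use attention to reach the shortest possible contexts. Formal statements and all proofs are in Appendix~\ref{app}.

\subsection{A narrow associative memory model}\label{sec:upper}

\begin{theorem}[informal]\label{thm:upper-inf}
For every $d\ge2$ and $\omega\in(0,1]$, some transformer of the form \eqref{eq:tf} with dimension $d$ has error at most $\epsilon$ once $L\ge CV^{2/(d-1)}\log(2d/\epsilon)$. For large $m$, the constant $C$ depends only on $\beta$ and $\omega$.
\end{theorem}

The formal version is Theorem~\ref{thm:upper}. We divide the concepts into $d-1$ blocks and store each block as an integer in one coordinate. Uniform attention averages these integers, and the value matrix undoes the shrinkage caused by noise. The last coordinate lifts the embeddings to a paraboloid, a standard device \cite{ES86} that turns the largest inner product into a nearest neighbor.

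For $d=3$ the context length is $O(V\log(2/\epsilon))$, and for $d=m+1$ it is $O(\log(m/\epsilon))$. Dimension one cannot work. There the prediction depends only on the sign of a scalar, so the accuracy is at most $3/V$.

\subsection{On the role of the embedding dimension}\label{sec:lower}

The construction extracts about $\frac12\log_2L$ bits from each coordinate. Could other weights extract far more? No information need be lost in averaging. If the $j$-th token is embedded as the number $(L+1)^j$, a single coordinate determines the whole multiset of clues, as in \cite{ZKR17}. Any obstruction must therefore come from the linear readout.

\begin{theorem}[informal]\label{thm:lower-inf}
Every transformer of the form \eqref{eq:tf} whose accuracy is at least a positive constant satisfies $d\log(2dL)=\Omega(m)$. This holds for arbitrary real weights, and even when $\omega=1$.
\end{theorem}

Theorem~\ref{thm:lower} gives explicit constants. The idea is to erase a random subset of the concepts of $y$ and to draw auxiliary tokens, called \emph{probes}, using only the concepts that remain. The hidden states decoded as $y$ form a convex set. We show that this set often contains a point with a short description in terms of about $d$ probes. Hence an accurate transformer yields a list of $(2dL)^{O(d)}$ candidates that often includes $y$. The probes reveal nothing about the erased concepts, so the list must be exponentially long.

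The two theorems match in the following sense.

\begin{corollary}\label{cor}
Fix $\beta>0$, $\omega\in(0,1]$, $\epsilon\in(0,1)$ and $a>0$. There is $c>0$ such that the following hold for all large $m$, with constants depending only on these four parameters.
\begin{enumerate}
\item For every $L\ge m^a$, the least dimension that achieves error at most $\epsilon$ is $\Theta(1+m/\log L)$.
\item For every $2\le d\le cm/\log m$, the least context length that achieves error at most $\epsilon$ is $V^{\Theta(1/d)}$.
\end{enumerate}
\end{corollary}

\subsection{The role of attention under noise}\label{sec:bayes}

Uniform attention lets noise tokens vote. A better rule discards them and takes a majority of the informative tokens in each concept. Attention can carry out this rule almost exactly.

\begin{theorem}[informal]\label{thm:bayes-inf}
There is one transformer with $d\le m+\sqrt m$ whose error is at most $R^*_L+o(1)$, uniformly in $L$. Its accuracy, like the Bayes accuracy, rises from near $0$ to near $1$ within $O(\sqrt{\log m})$ of
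\[
L_0=\frac{\log m}{\omega\log\cosh\frac1{2\beta}}.
\]
\end{theorem}

The formal version is Theorem~\ref{thm:bayes}. An informative token has inner product about $\rho^2m$ with the last token, while a noise token has inner product about zero. Attention can separate the two. However, the last token has inner product $m$ with itself and would dominate the vote. At most $\sqrt m$ extra coordinates recognize the last token and cancel this excess.

\section{Conclusions}

A one-layer transformer solves latent concept association with far fewer dimensions and clues than there are tokens, even when most clues are noise. For $L\ge m^a$, each dimension is worth $\Theta(\log L)$ concepts, and neither attention nor unlimited precision changes that order. At dimension about $m$, attention is enough to reach the Bayes error asymptotically.

\section{Limitations}

The constants in Corollary~\ref{cor} do not match. For contexts above the threshold of Theorem~\ref{thm:bayes-inf} but of length $m^{o(1)}$, our lower bound on the dimension is $\Omega(m/\log m)$, which leaves a gap of a factor $O(\log m)$. The results concern one head and one layer. They describe what weights can achieve and do not show that training finds those weights.

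\appendix
\section{Additional Theoretical Results and Proofs}\label{app}

We use Hoeffding's inequality \cite{Hoe63} in the following form. The average of $n$ independent variables in $[-b,b]$ exceeds its mean by $t>0$ or more with probability at most $e^{-nt^2/(2b^2)}$, and likewise for the lower tail.

\subsection{Proofs for Section~\ref{sec:upper}}

Here is the precise form of Theorem~\ref{thm:upper-inf}.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and suppose $\lambda\ne0$. There is a transformer \eqref{eq:tf} of dimension $d$, with $W_K=W_Q=0$ and diagonal $W_V$, such that for every $\epsilon\in(0,1)$,
\[
L\ge\frac{8\cdot4^{\lceil m/(d-1)\rceil}}{\omega^2\lambda^2}\log\frac{2d}\epsilon
\quad\Longrightarrow\quad \err(f^L)\le\epsilon.
\]
If $\lambda=0$ and $m\ge4$, the same holds with $\lambda$ replaced by $\lambda'=(\rho^3-\eta)/(1-\eta)\ne0$.
\end{theorem}

\begin{proof}
Put $k=\lceil m/(d-1)\rceil$ and $\kappa=\omega\lambda$. Split $[m]$ into $d-1$ possibly empty blocks of size at most $k$. For a token $t$, let $t_{j,i}$ be the $i$-th bit of its $j$-th block and set $g_j(t)=\sum_i2^{i-1}t_{j,i}$. The map $g:\cZ\to\R^{d-1}$ is injective, $|g_j|<2^k$, and distinct values of $g_j$ differ by at least $2$. With $\Lambda^2=4d\,8^k$, define
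\[
W_E(t)=\Big(g(t),\ \Lambda-\frac{\|g(t)\|^2}{2\Lambda}\Big),\qquad
W_V=\diag(\kappa^{-1},\dots,\kappa^{-1},1).
\]
Attention is uniform, so $h(x)=(\bar g,\Lambda\theta)$, where
\[
\bar g=\frac1L\sum_lg(z_l),\qquad
\theta=1-\frac1{2\Lambda^2L}\sum_l\|g(z_l)\|^2\in\Big[1-\frac{2^{-k}}8,\ 1\Big].
\]
Up to a term that does not depend on $t$, the logit $f^L_t(x)$ equals $-\frac\theta2\|g(t)-\bar g/(\kappa\theta)\|^2$. Hence $y$ is the unique maximizer if
\begin{equation}\label{eq:round}
|\bar g_j/\kappa-\theta g_j(y)|<\theta\quad\text{for all }j.
\end{equation}

Condition on $y$. By \eqref{eq:relax}, $\E\bar g_j/\kappa=(1+\frac{1-\omega}{\omega L})g_j(y)$. Since $|\lambda|\le1$, the hypothesis gives $\omega L\ge8\cdot4^k$, so this mean is within $1/16$ of $g_j(y)$. Hoeffding's inequality gives
\[
\Prob\big[|\bar g_j-\E\bar g_j|\ge|\kappa|/2\big]\le2e^{-L\kappa^2/(8\cdot4^k)}\le\epsilon/d.
\]
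Also $(1-\theta)|g_j(y)|\le1/8$. So with probability at least $1-\epsilon$, every left side of \eqref{eq:round} is at most $\frac12+\frac1{16}+\frac18<\frac{15}{16}\le\theta$.

Now suppose $\lambda=0$ and $m\ge4$. Then $\eta=\rho\ne\rho^3$. The vectors of weight three span $\mathbb F_2^m$, since sums of two of them give all vectors of weight two, and hence one more gives all vectors of weight one. Choose a basis among them, and recode each token by the corresponding $m$ products of three bits. This recoding is a bijection of $\cZ$. Its mean is zero under the uniform law, and is $\lambda'$ times the recoded $y$ under $\pi_y$. The argument above applies to the recoded bits.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

Here is the precise form of Theorem~\ref{thm:lower-inf}.

\begin{theorem}\label{thm:lower}
Let $m,d,L\ge1$. If a transformer \eqref{eq:tf} of dimension $d$ has accuracy at least $s>0$ on $\mathcal D^L$, then
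\[
5\Big(d+\Big\lceil\frac4s\Big\rceil\Big)\log\frac{4(d+1)^2L}{(1-\eta)s}\ \ge\ pq\,m.
\]
\end{theorem}

We first define the probes. A \emph{$q$-random} subset of $[m]$ contains each index independently with probability $q$. Let the \emph{erased set} $\cE$ be $q$-random and independent of $(x,y)$. Given $y$ and $\cE$, draw a \emph{probe} in two stages:
\begin{itemize}
\item With probability $\omega$, draw a fresh $p$-random set $D$ and put $F=\cE\cup D$. Otherwise put $F=[m]$.
\item Output a uniform element of the subcube $\cZ_{y,F}=\{z:z_i=y_i\text{ for all }i\notin F\}$.
\end{itemize}
Since $F\supseteq\cE$, the law of a probe does not depend on the bits of $y$ in $\cE$. The proof uses Lemmas~\ref{lem:span}--\ref{lem:swap}, which appear at the end of this subsection.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
n=L-1,\quad r=d+1,\quad k=\lceil4/s\rceil,\quad \sigma=(1-\eta)s,\quad
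N=\lfloor4rL/\sigma\rfloor^2,\quad B=4r^2L/\sigma.
\]
We must show $e^{pqm}\le B^{5(d+k)}$. If $L=1$, every posterior probability of $y$ is at most $(1-p)^m/(1-\eta)$. Thus $e^{pm}\le1/\sigma\le B$ and we are done. Assume $n\ge1$.

Write $\tau=z_L$ and call $w=(z_1,\dots,z_n)$ the \emph{prefix}. For fixed $\tau$, put
\[
\phi(z)=e^{u(z,\tau)}W_E(z),\qquad S(w)=\phi(\tau)+\sum_{l=1}^n\phi(z_l).
\]
Let $K_t$ be the set of $v\in\R^d$ for which $t$ is the first maximizer of $t'\mapsto W_E(t')^TW_Vv$. Each $K_t$ is defined by strict and weak linear inequalities, so these sets are convex, and they partition $\R^d$. Since $S(w)$ is a positive multiple of $h(x)$, the prediction is $y$ exactly when $S(w)\in K_y$. In that case call $w$ \emph{correct}.

Draw probes $\xi=(\xi_1,\dots,\xi_N)$, independent of each other and of $x$ given $(y,\cE)$.

\emph{Step 1: most correct prefixes are anchored to the probes.}
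Let $w^{l\to z}$ be $w$ with its $l$-th token replaced by $z$, and set
\[
J_l(w)=\{j\in[N]:w^{l\to\xi_j}\text{ is correct}\}.
\]
This set does not depend on the $l$-th token of $w$. Call $w$ \emph{anchored} if it is correct and, for each $l\in[n]$, there are coefficients $c_j$ with
\begin{equation}\label{eq:anchor}
\phi(z_l)=\sum_{j\in J_l(w)}c_j\phi(\xi_j),\qquad
\sum_{j\in J_l(w)}c_j=1,\qquad\sum_{j\in J_l(w)}|c_j|\le r^2.
\end{equation}
Fix $l$ and condition on $y$, $\tau$ and all prefix tokens other than $z_l$. Then
\[
\psi(z)=\mathbf 1[w^{l\to z}\text{ is correct}]\cdot(1,\phi(z))\in\R^r
\]
is a fixed function, and $z_l\sim P_y$ is independent of $(\cE,\xi)$. Apply Lemma~\ref{lem:probe} to $\psi$. When $w$ is correct, the representation in that lemma gives \eqref{eq:anchor}. By a union bound over $l$, the probability that $w$ is correct but not anchored is at most
\[
\frac{2rn}{(1-\eta)\sqrt N}\le\frac s2,
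\]
because $\sqrt N\ge4rn/\sigma$. So $w$ is anchored with probability at least $s/2$. Consequently, with probability at least $s/4$ over $(y,\tau,\cE,\xi)$, the set $A\subseteq\cZ^n$ of anchored prefixes satisfies
\begin{equation}\label{eq:good}
P_y^{\otimes n}(A)>s/4\ge1/k.
\end{equation}
In Steps 2 and 3 we fix an outcome for which \eqref{eq:good} holds.

\emph{Step 2: a few probes provide coordinates.}
Let $C\subseteq\cZ$ be given by Lemma~\ref{lem:swap} for $A$. Join $z\in C$ to $j\in[N]$ if some $w\in A\cap C^n$ has token $z$ at a position $l$ with $j\in J_l(w)$. Let $J$ be the set of indices that have a neighbor, and let $\Gamma$ be the resulting bipartite graph on $C\sqcup J$.

For anchored $w$, every $J_l(w)$ is nonempty by \eqref{eq:anchor}. Thus every $z\in C$ has a neighbor. If two members of $A\cap C^n$ differ only at position $l$, they have the same set $J_l$. So tokens adjacent in the swap graph of Lemma~\ref{lem:swap} have a common neighbor in $\Gamma$. It follows that $\Gamma$ has at most $k-1$ components, each of which meets $J$. Choose a root in $J$ for each component, and write $o(v)$ for the root of the component of a vertex $v$.

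Apply Lemma~\ref{lem:span}(a) to the vectors $\phi(\xi_j)-\phi(\xi_{o(j)})$, $j\in J$. This gives
\[
b_i=\phi(\xi_{j_i})-\phi(\xi_{o(j_i)}),\qquad i\in[d],
\]
which represent all those vectors with coefficients in $[-1,1]$. If fewer than $d$ are needed, take the remaining $j_i$ to be roots. A token $z\in C$ has a representation \eqref{eq:anchor} using only its neighbors, which all have root $o(z)$. Hence every token $z$ in $C^+=C\cup\{\xi_j:j\in J\}$ satisfies
\begin{equation}\label{eq:coord}
\phi(z)=\phi(\xi_o)+\sum_{i=1}^dt_ib_i\quad\text{for some root $o$ and some }|t_i|\le r^2.
\end{equation}

\emph{Step 3: $K_y$ contains a point with a short description.}
For an edge $\{z,j\}$ of $\Gamma$, witnessed by $w$ and $l$, we have
\[
\phi(\xi_j)-\phi(z)=S(w^{l\to\xi_j})-S(w).
\]
Both prefixes are correct and have all their tokens in $C^+$. A simple path from $o(j_i)$ to $j_i$ has at most $2N$ edges. Summing along it, and padding with pairs of equal prefixes, gives
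\[
b_i=\sum_{e=1}^{2N}\big(S(w'_{ie})-S(w_{ie})\big),
\]
where all $w_{ie}$ and $w'_{ie}$ are correct and have tokens in $C^+$. Put $T=2Nd$. By \eqref{eq:coord},
\[
\sum_{i,e}S(w_{ie})=T\phi(\tau)+\sum_{\text{roots }o}n_o\phi(\xi_o)+\sum_{i=1}^d\zeta_ib_i,
\]
where the $n_o$ are nonnegative integers with sum $Tn$, and $|\zeta_i|\le Tnr^2$. Let $\theta_i=\lceil\zeta_i\rceil-\zeta_i\in[0,1)$. By convexity, $K_y$ contains
\[
\frac1T\sum_{i,e}\big((1-\theta_i)S(w_{ie})+\theta_iS(w'_{ie})\big)
=\phi(\tau)+\frac1T\Big(\sum_on_o\phi(\xi_o)+\sum_i\lceil\zeta_i\rceil b_i\Big).
\]
The last bracket is an integer combination of at most $d+k-1$ of the vectors $\phi(\xi_j)$. Its coefficients have absolute value at most $Tn+dTnr^2\le Tnr^3$.

Consider all points $\phi(\tau)+v/T$, where $v$ is an integer combination satisfying these two bounds. Let $\mathcal L(\tau,\xi)$ be the set of tokens $t$ such that $K_t$ contains one of these points. This list depends only on $\tau$, $\xi$ and the weights. Since the sets $K_t$ are disjoint,
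\[
|\mathcal L|\le\big(N(2Tnr^3+1)\big)^{d+k-1}\le(4N^2r^4L)^{d+k-1}\le B^{5(d+k-1)}.
\]
We have shown that \eqref{eq:good} implies $y\in\mathcal L$. Therefore $\Prob[y\in\mathcal L]\ge s/4$.

\emph{Step 4: the list must be long.}
By \eqref{eq:relax}, $\pi_y\le\pi^0_y/(1-\eta)$. At the cost of a factor $1/(1-\eta)$, we may therefore bound $\Prob[y\in\mathcal L]$ with $\tau$ drawn from $\pi^0_y$. Given $\tau$, the bits of $y$ are then independent, and each agrees with $\tau$ with probability $1-p>1/2$. Condition further on $\cE$, on the bits of $y$ outside $\cE$, and on $\xi$. This does not change the law of the bits inside $\cE$, because the law of the probes does not depend on them. Each candidate thus has conditional probability at most $(1-p)^{|\cE|}$. As $\E(1-p)^{|\cE|}=(1-pq)^m$, we obtain
\[
\frac s4\le\frac{B^{5(d+k-1)}(1-pq)^m}{1-\eta}.
\]
Finally, $4/\sigma\le B$ gives $e^{pqm}\le B^{5(d+k)}$.
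\end{proof}

The proof uses only that, given the last token, the prediction is determined by which of several disjoint convex sets contains a sum of token features. It therefore also covers untied output embeddings and arbitrary score functions $u$.

\begin{proof}[Proof of Corollary~\ref{cor}]
For large $m$ we have $\lambda\ge\rho/2$ and $\eta\le1/2$. Apply Theorem~\ref{thm:lower} with $s=1-\epsilon$, and use $d+\lceil4/s\rceil\le(1+\lceil4/s\rceil)d$. This gives a constant $c_1>0$ such that, for large $m$, error at most $\epsilon$ with $d\le m$ forces
\begin{equation}\label{eq:cor}
\log L+3\log m\ge c_1m/d.
\end{equation}

For the first claim, \eqref{eq:cor} and $\log m\le a^{-1}\log L$ give the lower bound when $d\le m$. It is trivial when $d>m$. For the upper bound, take $k=\lfloor\frac14\log_2L\rfloor$ and $d=1+\lceil m/k\rceil\le m+1$. Then $4^{\lceil m/(d-1)\rceil}\le\sqrt L$. Since $\sqrt L\ge m^{a/2}$, Theorem~\ref{thm:upper} applies for large $m$.

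For the second claim, take $c=c_1/6$. Then \eqref{eq:cor} gives $\log L\ge c_1m/(2d)$, and Theorem~\ref{thm:upper} gives a sufficient length with $\log L=O(m/d+\log\log m)=O(m/d)$.
\end{proof}

It remains to prove the three lemmas. Part (a) of the first is the existence of barycentric spanners \cite{AK08}.

\begin{lemma}\label{lem:span}
\emph{(a)} Every finite family in $\R^r$ has a subfamily of at most $r$ vectors that represents every member with coefficients in $[-1,1]$.

\emph{(b)} If $v_0,\dots,v_M$ are exchangeable random vectors in $\R^r$, then with probability at least $1-r/(M+1)$ we can write $v_0=\sum_{j=1}^Mc_jv_j$ with $\sum_j|c_j|\le r$.
\end{lemma}

\begin{proof}
(a) If all vectors are zero, take the empty subfamily. Otherwise fix coordinates on their span, and choose a basis from the family with the largest absolute determinant. Cramer's rule bounds every coefficient by $1$.

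(b) By (a), at most $r$ of the $M+1$ vectors lack such a representation in terms of the others. By exchangeability, each index is equally likely to be one of them.
\end{proof}

\begin{lemma}\label{lem:probe}
Fix $y\in\cZ$, a function $\psi:\cZ\to\R^r$, and $N=\ell^2$ for an integer $\ell\ge1$. Let $\cE$ be $q$-random, and let $\xi_1,\dots,\xi_N$ be independent probes given $\cE$. Let $z\sim P_y$ be independent of $(\cE,\xi)$. With probability at least $1-2r/((1-\eta)\ell)$, we can write
\[
\psi(z)=\sum_{j=1}^Nc_j\psi(\xi_j)\qquad\text{with}\qquad\sum_j|c_j|\le r^2.
\]
\end{lemma}

\begin{proof}
Let $P^0_y=\omega\pi^0_y+(1-\omega)\Unif(\cZ)$. Since $P_y\le P^0_y/(1-\eta)$, it suffices to bound the failure probability by $2r/\ell$ for $z\sim P^0_y$.

Generate $z$ with randomness independent of $(\cE,\xi)$, as follows. With probability $\omega$, flip $y$ on a $p$-random set $D$ and put $F=\cE\cup D$. Otherwise take $z$ uniform and put $F=[m]$. Given everything drawn so far, let $z'_1,\dots,z'_\ell$ be independent and uniform on $\cZ_{y,F}$.

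We claim that $z$ is uniform on $\cZ_{y,F}$ given $F$. This is clear in the second case. In the first case, for $D_0\subseteq F_0$,
\[
\Prob[D=D_0,\,F=F_0]=p^{|D_0|}\big((1-p)q\big)^{|F_0|-|D_0|}\big((1-p)(1-q)\big)^{m-|F_0|}.
\]
Because $(1-p)q=p$, this does not depend on $D_0$, which proves the claim. So $z,z'_1,\dots,z'_\ell$ are exchangeable. By Lemma~\ref{lem:span}(b), except with probability $r/(\ell+1)$, the vector $\psi(z)$ is a combination of the $\psi(z'_i)$ whose coefficients have absolute sum at most $r$.

Next, given $\cE$, each single $z'_i$ has the law of a probe and is independent of $\xi$. So $z'_i,\xi_1,\dots,\xi_N$ are exchangeable. By Lemma~\ref{lem:span}(b) and a union bound, except with probability $\ell r/(N+1)$, every $\psi(z'_i)$ is a combination of the $\psi(\xi_j)$ whose coefficients have absolute sum at most $r$.

The two failure probabilities add up to at most $2r/\ell$. Substituting the second family of representations into the first proves the lemma.
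\end{proof}

For $A\subseteq\cZ^n$ and $C\subseteq\cZ$, the \emph{swap graph} has vertex set $C$. It joins $z$ and $z'$ if two members of $A\cap C^n$ differ in exactly one position, where one has $z$ and the other has $z'$.

\begin{lemma}\label{lem:swap}
Let $n\ge1$ and $k\ge2$ be integers, and suppose $\mu^{\otimes n}(A)>1/k$ for some distribution $\mu$ on $\cZ$. Then there is a nonempty $C\subseteq\cZ$ such that every token of $C$ occurs in a member of $A\cap C^n$ and the swap graph has at most $k-1$ components.
\end{lemma}

\begin{proof}
Among distributions with $\mu^{\otimes n}(A)>1/k$, choose one with the smallest support, and let $C$ be that support. Then $A\cap C^n$ is nonempty. If a token of $C$ occurred in none of its members, conditioning $\mu$ to avoid that token would not decrease $\mu^{\otimes n}(A)$. This contradicts minimality.

Suppose the swap graph has at least $k$ components. Let $\nu$ be uniform on $k$ tokens from different components, and let $t\in(0,1]$ be the largest number with $t\nu\le\mu$. Either $\mu=\nu$, or $\mu=t\nu+(1-t)\mu'$ for a distribution $\mu'$ with strictly smaller support. Expand $\mu^{\otimes n}$ as a mixture of products of $\nu$ and $\mu'$.

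A product with a factor $\nu$ gives $A$ mass at most $1/k$. Indeed, once the other positions are fixed in $C$, at most one of the $k$ tokens completes a member of $A$, as two would be adjacent. The remaining product $\mu'^{\otimes n}$, if present, gives $A$ mass at most $1/k$ by minimality. Hence $\mu^{\otimes n}(A)\le1/k$, a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bayes}}

Here is the precise form of Theorem~\ref{thm:bayes-inf}.

\begin{theorem}\label{thm:bayes}
Fix $\beta>0$ and $\omega\in(0,1]$. There are constants $c,C>0$ and, for each $m$, a transformer \eqref{eq:tf} with $d\le m+\sqrt m$ such that
\[
\err(f^L)\le R^*_L+Cm^{-c}\qquad\text{for all }L\ge1.
\]
Moreover, for each $\epsilon\in(0,1)$ there is $A>0$ such that, for all large $m$,
\[
\err(f^L)\le\epsilon\ \text{ if }L\ge L_0+A\sqrt{\log m},\qquad
R^*_L\ge1-\epsilon\ \text{ if }L\le L_0-A\sqrt{\log m}.
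\]
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $m$ is large. Put
\[
b=\lfloor\tfrac12\log_2m\rfloor,\quad
\alpha=\tfrac12\log_2\frac2{1+\rho^2}\in(0,\tfrac12),\quad
\gamma=\frac\alpha2\log m,\quad c=\frac{\alpha\rho^2}4.
\]
Let $\chi(z)\in\R^{2^b}$ be the one-hot encoding of the first $b$ bits of $z$. Take $d_a=d=m+2^b$ and
\[
W_E(z)=(z,\chi(z)),\quad W_V=\diag(I_m,0),\quad W_K=I_d,\quad
W_Q=\gamma\sqrt d\,\diag\big(I_m/m,\,-(1-\rho^2)I_{2^b}\big).
\]
Then
\[
u(z,z')=\gamma\Big(\frac{\langle z,z'\rangle}m-(1-\rho^2)\mathbf 1[\chi(z)=\chi(z')]\Big).
\]
Set $a_l=\exp(u(z_l,z_L)-\gamma\rho^2)$. We have $a_L=1$ and $0<a_l\le m^{\alpha/2}$. Up to a common positive factor, the logit of $t$ is $\langle t,\sum_la_lz_l\rangle$.

Let $\iota_l$ indicate that $z_l$ is informative, so $\iota_L=1$. Let $\Prob^0$ denote the model with $\pi^0_y$ in place of $\pi_y$. By \eqref{eq:relax}, the two models can be coupled with the same $y$ and $\iota$ so that each token differs with probability at most $\eta$.

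\emph{Step 1: the attention weights approximate the indicators.}
Fix $l<L$. Under $\Prob^0$ and given $\iota_l$, the coordinatewise products of $z_l$ and $z_L$ are independent signs with mean $\iota_l\rho^2$. Therefore, in the original model,
\[
\big|\langle z_l,z_L\rangle/m-\iota_l\rho^2\big|\le m^{-1/4}
\quad\text{and}\quad\chi(z_l)\ne\chi(z_L),
\]
except with probability at most
\[
2e^{-\sqrt m/2}+\Big(\frac{1+\rho^2}2\Big)^b+2\eta=O(m^{-\alpha}).
\]
Outside the exceptional event, $|a_l-1|=O(m^{-1/4}\log m)$ if $\iota_l=1$, and $a_l=O(m^{-2c})$ if $\iota_l=0$. The exceptional event contributes $O(m^{-\alpha/2})$ to $\E|a_l-\iota_l|$. Since $2c<\alpha/2<1/4$, we get $\E|a_l-\iota_l|=O(m^{-2c})$. By Markov's inequality, with probability $1-O(m^{-c})$,
\begin{equation}\label{eq:weights}
\sum_l|a_l-\iota_l|\le Lm^{-c}.
\end{equation}
Put $H=\sum_l\iota_lz_l\in\mathbb Z^m$. When \eqref{eq:weights} holds, $\hat y_i$ is the sign of $H_i$ whenever $|H_i|>Lm^{-c}$.

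\emph{Step 2: long contexts.}
Let $L\ge m^c$. Given $y$, the variable $y_iH_i$ is a sum of $L$ independent terms in $[-1,1]$, and its mean is at least $\omega\lambda L\ge\omega\rho L/2$. Except with probability $me^{-\omega^2\rho^2L/32}$, all $i$ satisfy $y_iH_i>\omega\rho L/4>Lm^{-c}$. Hence $\err(f^L)=O(m^{-c})$.

\emph{Step 3: short contexts.}
Let $L<m^c$. As $H$ has integer entries, \eqref{eq:weights} implies that $\hat y$ maximizes $\langle t,H\rangle$. Let $R^0_L$ be the least error under $\Prob^0$ of a predictor that sees both $x$ and $\iota$. Under $\Prob^0$, the posterior of $y$ given $(x,\iota)$ is proportional to $\exp(\langle y,H\rangle/(2\beta))$. So every rule that maximizes $\langle t,H\rangle$ attains $R^0_L$, and $\hat y$ agrees with one such rule whenever \eqref{eq:weights} holds. The coupling gives
\begin{equation}\label{eq:sandwich}
R^0_L-L\eta\le R^*_L\le\err(f^L)\le R^0_L+L\eta+O(m^{-c}).
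\end{equation}
Here $L\eta$ is exponentially small in $m$. Together with Step 2, this proves the first claim.

\emph{Step 4: the threshold.}
By Step 2 and \eqref{eq:sandwich}, it suffices to locate the threshold of $R^0_L$. Let $G=\sum_l\iota_l$. Given $G=k$, under $\Prob^0$ the $m$ bits are independent testing problems, each with Bayes error
\[
e_k=\frac12\sum_{j=0}^k\binom kj\min\{p^j(1-p)^{k-j},\,p^{k-j}(1-p)^j\}
=\frac{e^{-c_\beta k}}2\sum_{j=0}^k2^{-k}\binom kjq^{|j-k/2|}.
\]
Here $c_\beta=-\log(2\sqrt{p(1-p)})=\log\cosh\frac1{2\beta}$. Thus $1-R^0_L=\E(1-e_G)^m$. The central binomial coefficient is at least $2^k/(k+1)$, so
\[
\frac{\sqrt q}{2(k+1)}e^{-c_\beta k}\le e_k\le e^{-c_\beta k}.
\]
Let $k_\pm=\omega L_0\pm\sqrt{\log m}$, and note that $e^{c_\beta\omega L_0}=m$. Then $me_k\to0$ uniformly over $k\ge k_+$, and $me_k\to\infty$ uniformly over $k\le k_-$. So $(1-e_k)^m$ tends to $1$ in the first range and to $0$ in the second.

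The variable $G$ is stochastically increasing in $L$. Its mean lies in $[\omega L,\omega L+1]$ and its variance is at most $L/4$. Apply Chebyshev's inequality at $L=\lceil L_0+A\sqrt{\log m}\rceil$ and at $L=\lfloor L_0-A\sqrt{\log m}\rfloor$. For a sufficiently large constant $A$ and all large $m$, this gives $\Prob[G<k_+]\le\epsilon/2$ throughout the upper range of $L$, and $\Prob[G>k_-]\le\epsilon/2$ throughout the lower range. The second claim follows.
\end{proof}

\end{document}
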